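# Minimax localization of first-order changepoints in network time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $m$ random dot product graphs on $n$ vertices, generated by a latent position process whose Euclidean mirror is within $b$ of a line with one change of slope. Chen, Lubberts, Athreya, Park and Priebe localize this change with error $O(\sqrt{m/n}\log n+m^{-1/2}+b)$. In the same setting we obtain $O(\min\{n^{-1/2},n^{-3/10}m^{-1/5}\}+n^{-1}+b)$, with no restriction on the growth of $m$. In every latent dimension $d\ge4$, this rate is minimax optimal for $n^{1+5/(2d-4)}\le m\le n^{7/2}$, and optimal up to a factor $n^{1/(2d-4)}$ for smaller $m$. We also determine the minimax rate for their random walk model, where exact recovery has threshold $m\asymp n^{3/2}$.

## 1 Introduction

Networks recorded over time, such as communication within an organization or functional connections in a brain organoid, seldom stay fixed between events of interest. What changes at such an event is often the speed of evolution. Chen et al. [1] call this a *first-order changepoint*. They study it through the *Euclidean mirror* of [2], a curve obtained by classical multidimensional scaling (CMDS) of distances between time points. The changepoint $t^*$ appears as a change of slope in this curve.

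For $m$ equally spaced networks on $n$ vertices and a fixed change of slope, their main theorem [1, Theorem 3.6] gives a localization error of order
$$\sqrt{m/n}\,\log n+m^{-1/2}+b,\tag{1}$$
where $b$ is the distance from the mirror to a piecewise linear function. This tends to zero only if $m\log^2n=o(n)$. They pose the problem of sharpening it.

Our main result, Theorem 3.4, replaces (1) by
$$\frac1{\sqrt n}\min\Big\{1,\Big(\frac nm\Big)^{1/5}\Big\}+\frac1n+b\tag{2}$$
and gives a corresponding lower bound. All $m$ networks share the same $n$ latent trajectories, so their sampling error does not average out over time. Nevertheless, $t^*$ can be localized more accurately than $n^{-1/2}$ once $m\gg n$ and $b$ is small. To do this we introduce an *anchored distance*, whose sampling error shrinks with the distance being measured, and we compute mirrors on shrinking time windows.

For the random walk model of [1], whose jump probability changes by $\Delta$, Theorem 3.5 identifies the smaller minimax rate
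$$\frac1{mn\Delta^2}+\frac1{|\Delta|\,m^{1/2}n^{3/4}},$$
whenever this quantity lies between a large multiple of the grid spacing and one.

### 1.1 Comparison to previous work

Much of the theory of network changepoints, including [3, 4], concerns distributions that are constant between changes. The closest work on continuously evolving networks is [1]. Its sequel [5] studies vertex misalignment and identifies sufficient statistics for the latent random walks. Ezoe and Hisano [6] prove a least squares localization bound for related trajectories in a common-subspace model. Their estimation theory takes $m=O((\log n)^{1/3})$.

Zheng et al. [7] obtain a root mean square mirror error of order $n^{-1/2}$ for a Frobenius dissimilarity, and entrywise CMDS bounds appear in [8, 9]. Our $n^{-1/2}$ upper bounds use perturbation arguments of this familiar kind. To our knowledge, the upper bounds below $n^{-1/2}$ and the lower bounds are new.

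Several ingredients have precedents. Our ratio localizer combines the probe functionals of [10] with the recovery of a point mass from its moments, as in [11]. Lemma A.1 is a version of the spectral embedding expansions in [12]. The swap in Lemma E.1 is an exchangeable-pair argument in the spirit of Stein [13]. The square root of the average degree was used for the random walk model in the experiments of [1].

### 1.2 Organization of paper

Section 2 sets out the models and the earlier bound. Section 3 defines the estimators and states our results, and Section 4 discusses what remains open. The proofs are in Appendices A–E.

## 2 Main model and prior results

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For random $Y$, put $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. The orthogonal group is $\mathcal O_d$, the centering matrix of the appropriate size is $P$, and $D^{(2)}$ is the entrywise square of $D$. For an $m\times m$ matrix $H$, put
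$$\bar H_k=m^{-1}\sum_l|H_{kl}|,\qquad \bar H=\|H\|_F/m.$$

Fix a dimension $d$ and a constant $\kappa\in(0,1/8]$. Positive constants $c,C,m_0$, including those implicit in $\asymp$, depend only on $d$ and $\kappa$. Throughout, $m\ge m_0$ and $n\ge\max\{d,2\}$.

### 2.2 Model formulation and key definitions

Let $0=t_1<\dots<t_m=1$ have mesh $\rho$. A *latent position process* (LPP) at these times consists of jointly distributed vectors $X_1,\dots,X_m\in\mathbb R^d$ such that any two points in the support of $X_k$ have inner product in $[0,1]$. In particular, $\|X_k\|\le1$.

Draw $n$ independent trajectories, and let $\mathbf X_k\in\mathbb R^{n\times d}$ have their values at time $t_k$ as its rows. We observe symmetric adjacency matrices $A_1,\dots,A_m$ with zero diagonal. Given the trajectories, the entries $(A_k)_{ij}$, over all $k$ and $i<j$, are independent Bernoulli variables with means $(\mathbf X_k\mathbf X_k^\top)_{ij}$.

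**Definition 2.1 (Mirror [1, 2]).** Put $\|Y\|_{MV}=\max_{\|u\|=1}\|u^\top Y\|_{L^2}$ and
$$D_{kl}=\min_{W\in\mathcal O_d}\|X_k-WX_l\|_{MV},\qquad E=-\tfrac12PD^{(2)}P.$$
Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $E$, and let $v$ be a leading unit eigenvector. The first dimension of the mirror is $\psi=\sqrt{\lambda_1}\,v$.

We use the following conditions.

- **(A1)** $\mathbb E[X_kX_k^\top]\succeq\kappa I_d$ for every $k$.
- **(A2)** $\lambda_1-\lambda_2\ge\kappa m$.
- **(A3)** $\max_k|\psi_k-\psi_0(t_k)|\le b$, where $\psi_0(t)=\beta_0+\beta_1t+\Delta(t-t^*)_+$, $\Delta\ne0$ and $t^*\in(0,1)$.
- **(A4)** $\sum_{i\ge2}\lambda_i^2\le1/\kappa$.

Condition (A1) is the full-rank condition behind the spectral estimates of [2], which [1] applies at every sampled time. We state it uniformly in time. Asymptotic Euclidean 1-realizability, the hypothesis of [1], includes $\lambda_1\asymp m$ and $\sum_{i\ge2}\lambda_i^2=O(1)$. With a piecewise linear asymptotic mirror, it therefore implies (A2)–(A4) with $b\to0$.

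**Definition 2.2.** For $b\in[0,1]$, let $\mathcal C(b)$ be the class of pairs $(\text{LPP},\psi_0)$ on equally spaced times that satisfy (A1)–(A4), $|\Delta|\ge\kappa$ and $t^*\in[\kappa,1-\kappa]$.

The *adjacency spectral embedding* of $A_k$ is $\hat{\mathbf X}_k=\hat U|\hat\Lambda|^{1/2}$, formed from the $d$ eigenvalues of largest magnitude and their eigenvectors. Define $\hat E,\hat\lambda_1,\hat v,\hat\psi$ as in Definition 2.1, starting from
$$\hat D_{kl}=n^{-1/2}\min_{W\in\mathcal O_d}\|\hat{\mathbf X}_k-\hat{\mathbf X}_lW\|.$$
The estimator $\hat t_\infty$ of [1] is the knot of the best uniform fit to $\hat\psi$ by a continuous piecewise linear function with one knot at a sampled time. Their Theorem 3.6 states that, with high probability,
$$|\hat t_\infty-t^*|\le\frac{1}{\min\{t^*,1-t^*\}}\Bigg(\frac{C\sqrt{m/n}\log n+C\big(\sum_{i\ge2}\lambda_i^2/\lambda_1\big)^{1/2}+4b}{|\Delta|}+2\rho\Bigg),\tag{3}$$
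where $b$ is the uniform distance between $\psi_0$ and the linear interpolant of $\psi$.

### 2.3 Random walk latent position processes

**Model 1 ([1]).** Let $d=1$, $t_k=k/m$, and $X_k=x_0+\delta\sum_{s\le k}U_s$. The $U_s$ are independent Bernoulli$(p_s)$ variables, with $p_s=p$ for $s\le\tau$ and $p_s=q\ne p$ for $s>\tau$. Put $t^*=\tau/m$ and $\Delta=q-p$. We assume
$$x_0\ge0,\qquad \kappa\le m\delta\le1-x_0,\qquad p,q,t^*\in[\kappa,1-\kappa].$$

This includes the choice $x_0=0$, $\delta=1/m$ made in [1]. Our results for Model 1 do not use (A1), and they allow $\Delta\to0$.

## 3 Changepoint analysis

### 3.1 Estimation from network realizations

The second derivative of $\psi_0$ is a point mass at $t^*$, so two linear functionals determine its location. Fix $\chi\in C^2(\mathbb R)$ equal to one on $[\kappa/2,1-\kappa/2]$ and zero outside $(\kappa/4,1-\kappa/4)$. Put $\chi_0(s)=\chi(s)$ and $\chi_1(s)=s\chi(s)$.

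**Definition 3.1 (Ratio localizer).** Suppose the times have common spacing $\rho$. Let $\mathcal I=[\alpha,\alpha+h]\subseteq[0,1]$ be a window with $\omega=\rho/h\le\kappa/4$. Put $s_k=(t_k-\alpha)/h$ and
$$g_{j,k}=\omega^{-1}\{\chi_j(s_k+\omega)-2\chi_j(s_k)+\chi_j(s_k-\omega)\},\qquad j=0,1.$$
For a vector $y$ indexed by the times in $\mathcal I$, let $\Theta_{\mathcal I}(y)$ be $g_1^\top y/g_0^\top y$ truncated to $[0,1]$. Set it to $1/2$ if the denominator vanishes.

This estimates the relative position of the knot in the window. It is unchanged when $y$ is multiplied by a nonzero scalar.

**Algorithm 1 (Nested search).**

1. Input a depth $J$ and a rule assigning a vector $y^{\mathcal I}$ to each window. Start from $\mathcal I=[0,1]$.
2. Repeat $J$ times: replace $\mathcal I$ by its left, central or right half, according as $\Theta_{\mathcal I}(y^{\mathcal I})$ is below $3/8$, in $[3/8,5/8]$, or above $5/8$.
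3. For the final window $\mathcal I=[\alpha,\alpha+h]$, output $\alpha+h\Theta_{\mathcal I}(y^{\mathcal I})$.

Small windows help only if small distances can be estimated with small error. This can fail for $D_{kl}$, because a small mean square displacement may come from a few vertices that move far. We therefore measure displacement by its correlation with bounded test variables, built with the help of a third time, the *anchor*.

**Definition 3.2 (Anchored distance).** Put $K=8/\sqrt\kappa$ and $L_W=[\,0\ \ I_d\ \ {-W}\,]\in\mathbb R^{d\times3d}$. For a positive semidefinite $3d\times3d$ matrix $\Sigma$, let
$$\mathcal V(\Sigma)=\{z:z^\top\Sigma z\le1,\ \|z\|\le K\},\qquad F(\Sigma,W)=\max_{z\in\mathcal V(\Sigma)}\|L_W\Sigma z\|.$$
For indices $a,k,l$, let $\Sigma$ be the second moment matrix of $(X_a^\top,X_k^\top,X_l^\top)^\top$, and put $\Phi_{akl}=\min_{W\in\mathcal O_d}F(\Sigma,W)$. The anchored distance $S_{kl}$ is the average of the largest $\lceil\kappa^2m/128\rceil$ values among $\Phi_{1kl},\dots,\Phi_{mkl}$.

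Define $\hat\Phi_{akl}$ and $\hat S_{kl}$ in the same way from
$$\hat\Sigma=n^{-1}[\hat{\mathbf X}_a\ \hat{\mathbf X}_k\ \hat{\mathbf X}_l]^\top[\hat{\mathbf X}_a\ \hat{\mathbf X}_k\ \hat{\mathbf X}_l].$$

Orthogonal changes of $z$ and $W$ show that these quantities are symmetric in $k,l$ and are unchanged when each embedding is rotated separately. They vanish when $k=l$.

Our estimator $\hat t$ is defined as follows.

- If $m\le n$, put $\hat t=\Theta_{[0,1]}(\hat\psi)$.
- If $m>n$, run Algorithm 1 with $J=\lfloor\frac15\log_2(m/n)\rfloor$. Take $y^{\mathcal I}$ to be a leading unit eigenvector of $-\frac12P\hat S_{\mathcal I}^{(2)}P$, where $\hat S_{\mathcal I}$ is the restriction of $\hat S$ to the times in $\mathcal I$.

### 3.2 Rates for the localizing estimators

We first record that (3) can be improved for the original estimator, at arbitrary sampling times.

**Proposition 3.3.** Assume (A1)–(A3). If $x\ge1$ and $x+\log m\le cn$, then with probability at least $1-Ce^{-x}$,
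$$|\hat t_\infty-t^*|\le\frac1{\min\{t^*,1-t^*\}}\Bigg(\frac{C\sqrt{(x+\log m)/n}+4b}{|\Delta|}+2\rho\Bigg).$$

With $x=2\log n$, this replaces $\sqrt m\log n$ in (3) by $\sqrt{\log(mn)}$ and removes the term involving the remaining eigenvalues. Our main theorem concerns $\hat t$.

**Theorem 3.4.**

**(a)** For every $d\ge1$ and $b\in[0,1]$,
$$\sup_{\mathcal C(b)}\mathbb E|\hat t-t^*|\le C\Big(\frac1{\sqrt n}\min\Big\{1,\Big(\frac nm\Big)^{1/5}\Big\}+\frac1n+b\Big).$$

**(b)** Let $d\ge3$, let $\kappa$ be sufficiently small in terms of $d$, and let $2/(m\sqrt n)\le b\le1$. Then
$$\inf_{\tilde t}\sup_{\mathcal C(b)}\mathbb E|\tilde t-t^*|\ge c\Big(\frac1{\sqrt n}\min\Big\{n^{-1/(2d-4)},\Big(\frac nm\Big)^{1/5}\Big\}+b\Big),$$
where the infimum is over all estimators based on $A_1,\dots,A_m$.

*Remark.* On a window of length $h$, sampling the vertices contributes $h/\sqrt n$ to the error, and sampling the edges contributes at most $C/n$. Condition (A4) allows the squared distances in that window to depart from those of a line by $(mh)^{-1/2}$, which contributes $m^{-1/2}h^{-3/2}$. The first and last contributions balance at $h=(n/m)^{1/5}$.

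Comparing the two parts gives the following.

**Corollary 1.** Under the conditions of (b), if $n^{1+5/(2d-4)}\le m\le n^{7/2}$, then the minimax risk over $\mathcal C(b)$ is of exact order
$$n^{-3/10}m^{-1/5}+b,$$
and $\hat t$ attains it. For every $m\le n^{7/2}$, the worst-case risk of $\hat t$ is within a factor $Cn^{1/(2d-4)}$ of the minimax risk.

Thus, for $m\le n^{7/2}$, no bound valid in every fixed dimension can improve (2) by a fixed power of $n$.

### 3.3 The minimax rate for the random walk

In Model 1, let $Y_k=\binom n2^{-1}\sum_{i<j}(A_k)_{ij}$ be the edge density. Put $w=\lfloor\sqrt m/n\rfloor$, and let $Z_k$ be the square root of the average of the $Y_l$ with $|l-k|\le w$.

Let $J$ be the largest $j\ge0$ with $2^{-j}\ge8(m^{-1}+n^{-1/2})/\kappa$, or zero if there is none. Run Algorithm 1 on the restrictions of $Z$, and round the output to the nearest multiple of $1/m$. Call the result $\hat t_{\rm RW}$. It does not use $p,q,x_0$ or $\delta$.

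**Theorem 3.5.** In Model 1, put
$$r=\min\Big\{1,\ \frac1{mn\Delta^2}+\frac1{|\Delta|\,m^{1/2}n^{3/4}}\Big\}.$$
Then $\mathbb E|\hat t_{\rm RW}-t^*|\le Cr$. Conversely, if $mr$ exceeds a sufficiently large constant, every estimator satisfies $\max_\tau\mathbb E_\tau|\tilde t-t^*|\ge cr$, even when $p,q,x_0,\delta$ are known.

**Corollary 2.** Let $m\to\infty$ in Model 1. Uniformly consistent localization is possible if and only if $mn\Delta^2\to\infty$. For fixed $p\ne q$, we have $\mathbb P(\hat t_{\rm RW}=t^*)\to1$ if $m/n^{3/2}\to0$. If instead $m/n^{3/2}\to\infty$, the worst-case probability of exact recovery tends to zero for every estimator.

Consistency therefore holds even for fixed $n$. Since $\hat t_{\rm RW}$ uses only edge counts, the same rate is attained under arbitrary vertex misalignment, the setting of [5].

## 4 Conclusion and Discussion

The restriction $m\log^2n=o(n)$ in [1] is unnecessary, and dense sampling in time reduces the localization error below $n^{-1/2}$ in every latent dimension. The rates are sharp in the range of Corollary 1 and for the random walk model.

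Some questions remain. In a given dimension $d\ge3$, our bounds differ by up to a factor $n^{1/(2d-4)}$ when $m<n^{1+5/(2d-4)}$. We do not claim that Theorem 3.4(a) is sharp for $d\le2$ or for $m>n^{7/2}$. Extensions to sparse networks and to several changepoints would also be useful.

## Appendix A. Basic lemmas

We use the following standard results.

- **(F1)** Hoeffding's inequality [14]. If $\xi_i$ are independent and centered with $|\xi_i|\le1$, then $\mathbb P(|\sum z_i\xi_i|>\|z\|\sqrt{2x})\le2e^{-x}$. Hence $\|\sum z_i\xi_i\|_{L^p}\le C_p\|z\|$.
- **(F2)** [14, Corollary 4.4.8]. A symmetric $n\times n$ matrix with independent centered entries in $[-1,1]$ on and above the diagonal has norm at most $C\sqrt n$ with probability at least $1-4e^{-n}$.
- **(F3)** [15, Lemma 5.4]. If $X,Y\in\mathbb R^{n\times d}$ and $X$ has rank $d$, then $\min_{O\in\mathcal O_d}\|YO-X\|_F\le2\|YY^\top-XX^\top\|_F/\sigma_{\min}(X)$.
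- **(F4)** The Davis–Kahan theorem [16]. With suitable signs, leading unit eigenvectors of symmetric matrices $B,\hat B$ differ in norm by at most $2^{3/2}\|\hat B-B\|/(\lambda_1(B)-\lambda_2(B))$.
- **(F5)** Le Cam's bound and Pinsker's inequality [17]. If two laws have total variation distance at most $1/2$ and parameters $\epsilon$ apart, every estimator has mean absolute error at least $\epsilon/8$ under one of them. Also, $\mathrm{TV}^2\le\mathrm{KL}/2$.

**Lemma A.1.** Under (A1), there are random $O_k\in\mathcal O_d$ such that $N_k=\hat{\mathbf X}_kO_k-\mathbf X_k$ satisfies
$$\|N_k\|_{L^8}\le C,\qquad \|\mathbf X_l^\top N_k\|_{L^4}\le C\qquad\text{for all }k,l.$$
Moreover, $\mathbb P(|\hat D_{kl}^2-D_{kl}^2|>C\sqrt{x/n})\le Ce^{-x}$ for all $x\ge1$.

*Proof.* Both $\|\mathbf X_k\|$ and $\|\hat{\mathbf X}_k\|$ are at most $\sqrt n$. Hence $\|N_k\|\le2\sqrt n$ and $\hat D_{kl},D_{kl}\le2$, and we may assume that $n$ is large.

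Choose $O_k$ to minimize $\|N_k\|_F$. Write $X=\mathbf X_k$, $N=N_k$, $\hat X=X+N$, $T=X^\top X$ and $Z=A_k-XX^\top$. The choice of $O_k$ makes $X^\top\hat X$ symmetric, so $M=X^\top N$ is symmetric too.

The diagonal of $Z$ is bounded by one. By (F1) and (F2), outside an event of probability $Ce^{-cn}$ we have $T\succeq(\kappa n/2)I_d$ and $\|Z\|\le C\sqrt n$. Assume these bounds for now. By Weyl's inequality, the $d$ selected eigenvalues are positive, and $B=A_k-\hat X\hat X^\top$ satisfies $\|B\|\le\|Z\|$ and $B\hat X=0$. Thus $\|\hat X\hat X^\top-XX^\top\|_F\le2\sqrt{2d}\|Z\|$, and (F3) gives $\|N\|\le C$.

Multiply $B=Z-NX^\top-XN^\top-NN^\top$ on the right by $X$, and use $BX=-BN$. This gives
$$NT+XM=ZX+R,\qquad\|R\|\le C\sqrt n.\tag{4}$$
Multiplying (4) on the left by $X^\top$ gives $MT+TM=X^\top ZX+X^\top R$. In an eigenbasis of $T$, one sees that $\|MT+TM\|_F\ge\kappa n\|M\|_F$. Hence $\|M\|\le C(1+\|X^\top ZX\|/n)$. Multiplying (4) by $\mathbf X_l^\top$ on the left and $T^{-1}$ on the right now yields
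$$\|\mathbf X_l^\top N\|\le C\big(1+\|X^\top ZX\|/n+\|\mathbf X_l^\top ZX\|/n\big).$$
Given the trajectories, each entry of $X^\top ZX$ or $\mathbf X_l^\top ZX$ is a sum of $\binom n2$ independent centered variables bounded by two, plus a diagonal contribution bounded by $n$. Its $L^4$ norm is therefore at most $Cn$. The exceptional event contributes at most a constant to both moments, since $\|N\|\le2\sqrt n$. This proves the moment bounds.

Finally, let $D'_{kl}=n^{-1/2}\min_W\|\mathbf X_k-\mathbf X_lW\|$. Applying (F1) to the empirical second moments of $(X_k,X_l)$ gives $|D_{kl}'^2-D_{kl}^2|\le C\sqrt{x/n}$ with probability at least $1-Ce^{-x}$. Also, $|\hat D_{kl}-D'_{kl}|\le(\|N_k\|+\|N_l\|)/\sqrt n$. This proves the last assertion for $x\le cn$. For larger $x$ it follows from $\hat D_{kl},D_{kl}\le2$. ∎

**Lemma A.2.** Under (A2), $\lambda_1\ge\kappa m$ and $\|\psi\|_\infty\le4/\sqrt\kappa$. If $H=\hat D^{(2)}-D^{(2)}$ satisfies $\bar H\le\kappa$, then for a suitable sign of $\hat\psi$,
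$$|\hat\psi_k-\psi_k|\le C(\bar H_k+\bar H)\qquad\text{for all }k.$$

*Proof.* The matrix $E$ is singular and has nonnegative trace, so $\lambda_2\ge0$ and $\lambda_1\ge\kappa m$. The entries of $E$ and $\hat E$ lie in $[-4,4]$, so their rows have norm at most $4\sqrt m$. The bound on $\psi=Ev/\sqrt{\lambda_1}$ follows.

Since $\|\hat E-E\|\le m\bar H/2$, Weyl's inequality and (F4) give $\hat\lambda_1\ge\kappa m/2$ and
$$\big\|\hat v/\hat\lambda_1^{1/2}-v/\lambda_1^{1/2}\big\|\le C\bar H/\sqrt m.$$
Now write
$$\hat\psi-\psi=-\frac{PH\psi}{2\lambda_1}+\hat E\big(\hat v/\hat\lambda_1^{1/2}-v/\lambda_1^{1/2}\big).$$
The $k$th entries of the two terms are bounded by $C(\bar H_k+\bar H)$ and $C\bar H$, respectively. ∎

**Lemma A.3.** In Definition 3.1, $g_{j,k}=0$ unless $s_k\in(\kappa/4-\omega,1-\kappa/4+\omega)$. Further, $\sum_kg_{j,k}=0$, $\|g_j\|_1\le C$ and $\|g_j\|^2\le C\omega$.

Suppose that $y_k^0$ is an affine function of $s_k$ plus $\Gamma\int(s_k-\vartheta)_+\,\pi(d\vartheta)$, where $\Gamma\neq0$ and $\pi$ is a probability measure on $[3\kappa/4,1-3\kappa/4]$ with mean $\theta$. Then $g_0^\top y^0=\Gamma$, and for every $y$,
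$$|\Theta_{\mathcal I}(y)-\theta|\le\frac2{|\Gamma|}\sum_{j=0}^1|g_j^\top(y-y^0)|.\tag{5}$$

*Proof.* The first assertions follow from the support of $\chi$, telescoping, and the bound $|g_{j,k}|\le\omega\|\chi_j''\|_\infty$.

Summation by parts moves the second difference from $\chi_j$ to $y^0$ and removes the affine part. The second differences of $(s_k-\vartheta)_+$, divided by $\omega$, are the weights of linear interpolation at $\vartheta$. They have sum one and mean $\vartheta$, and they are supported where $\chi=1$. Hence $g_0^\top y^0=\Gamma$ and $g_1^\top y^0=\Gamma\theta$.

If $|g_0^\top(y-y^0)|\ge|\Gamma|/2$, the right side of (5) is at least one. Otherwise $|g_0^\top y|\ge|\Gamma|/2$, and (5) follows from $g_1^\top y-\theta g_0^\top y=(g_1-\theta g_0)^\top(y-y^0)$. ∎

Say that a window $[\alpha,\alpha+h]$ *captures* $t^*$ if $\theta=(t^*-\alpha)/h\in[\kappa,1-\kappa]$. For such a window, put $\xi_{\mathcal I}=|\Theta_{\mathcal I}(y^{\mathcal I})-\theta|$.

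The windows that Algorithm 1 can reach at depth $j$ have length $2^{-j}$ and left endpoints in $2^{-j-1}\mathbb Z$. At most two of them capture $t^*$, and these are nonrandom. Let $\xi_j$ be the largest of their errors $\xi_{\mathcal I}$.

**Lemma A.4.** Let $t^*\in[\kappa,1-\kappa]$. If $j<J$ is the first index with $\xi_j>1/16$, Algorithm 1 has error at most $2^{-j}$. If there is no such index, its error is at most $2^{-J}\xi_J$.

*Proof.* The first window captures $t^*$. Suppose the current window does so and $\xi_{\mathcal I}\le1/16$. Choosing the left, central or right half then implies that $\theta$ lies in $[\kappa,7/16]$, $[5/16,11/16]$ or $[9/16,1-\kappa]$, respectively. Since $\kappa\le1/8$, the chosen half captures $t^*$. Both assertions follow, because the output lies in every window visited. ∎

## Appendix B. Proof of Proposition 3.3

The estimator does not depend on the sign of $\hat\psi$. By Lemma A.1, a union bound over pairs, and Lemma A.2, with the stated probability,
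$$\varepsilon:=\max_k|\hat\psi_k-\psi_0(t_k)|\le b+C\sqrt{(x+\log m)/n}.$$

The remaining step is the deterministic bound of [1, Appendix D], for which we give a short argument. Let $f$ be the fitted function. Moving the knot of $\psi_0$ to the nearest sampled time changes it by at most $|\Delta|\rho/2$. By optimality of $f$,
$$\max_k|f(t_k)-\psi_0(t_k)|\le2\varepsilon+|\Delta|\rho/2.$$
The function $f$ equals its linear interpolant, and $\psi_0$ is within $|\Delta|\rho/4$ of its own. Hence $\|f-\psi_0\|_\infty\le2\varepsilon+|\Delta|\rho$.

Suppose $\hat t_\infty<t^*$. Then $f$ is affine on $[\hat t_\infty,1]$. Comparing $\psi_0(t^*)$ with the chord of $\psi_0$ over that interval gives
$$|\Delta|\frac{(t^*-\hat t_\infty)(1-t^*)}{1-\hat t_\infty}\le2\|f-\psi_0\|_\infty.$$
The other case is symmetric, and the proposition follows. ∎

## Appendix C. Proof of Theorem 3.4(a)

### C.1 Approximation by the anchored distance

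Put $\Psi_{kl}=|\psi_k-\psi_l|$ and $Q_{kl}=D_{kl}^2-\Psi_{kl}^2$.

**Lemma C.1.** We have $0\le\Phi_{akl}\le D_{kl}$. Under (A2),
$$|S_{kl}^2-\Psi_{kl}^2|\le C(|Q_{kl}|+\bar Q_k+\bar Q_l).$$

*Proof.* Let $\Xi=(X_a^\top,X_k^\top,X_l^\top)^\top$, so that
$$L_W\Sigma z=\mathbb E[(z^\top\Xi)(X_k-WX_l)].$$
Cauchy–Schwarz gives $F(\Sigma,W)\le\|X_k-WX_l\|_{MV}$. Hence $\Phi_{akl}\le D_{kl}$ and $S_{kl}^2-\Psi_{kl}^2\le|Q_{kl}|$.

For the reverse bound, put $\eta=\sqrt{\kappa/2}$, so that $K=4\sqrt2/\eta$. We claim that
$$D_{kl}\ge\eta/4\ \Longrightarrow\ \Phi_{akl}=D_{kl},\tag{6}$$
$$\max\{D_{ak},D_{al}\}\ge\eta/4\ \Longrightarrow\ \Phi_{akl}\ge|D_{al}-D_{ak}|.\tag{7}$$

Fix any $W$. For (6), let $Y=X_k-WX_l$, and let the unit vector $u$ attain $\|Y\|_{MV}$. Then $z=(0,u,-W^\top u)/\|Y\|_{MV}$ belongs to $\mathcal V(\Sigma)$, and $u^\top L_W\Sigma z=\|Y\|_{MV}\ge D_{kl}$.

For (7), assume by symmetry that $D_{al}\ge D_{ak}$. Choose $O\in\mathcal O_d$ with $\|X_k-OX_a\|_{MV}=D_{ak}$. Now put $Y=OX_a-WX_l$, and let $u$ attain $\|Y\|_{MV}$, which is at least $D_{al}$. The vector $z=(O^\top u,0,-W^\top u)/\|Y\|_{MV}$ belongs to $\mathcal V(\Sigma)$, and
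$$u^\top L_W\Sigma z=\|Y\|_{MV}+\mathbb E[(z^\top\Xi)\,u^\top(X_k-OX_a)]\ge D_{al}-D_{ak}.$$
This proves both claims. We now distinguish two cases.

*Case 1: $\Psi_{kl}>\eta/2$.* If $D_{kl}\ge\eta/4$, then $S_{kl}=D_{kl}$ by (6). Otherwise $|Q_{kl}|\ge\frac34\Psi_{kl}^2$. Either way, $\Psi_{kl}^2-S_{kl}^2\le\frac43|Q_{kl}|$.

*Case 2: $\Psi_{kl}\le\eta/2$.* Let $\mathcal A=\{a:\Psi_{al}\ge\eta\}$. Since $\psi$ is centered, Lemma A.2 gives
$$\kappa\le\frac1m\sum_a\Psi_{al}^2\le\frac\kappa2+\frac{64}{\kappa}\,\frac{|\mathcal A|}m.$$
Thus $|\mathcal A|\ge\kappa^2m/128$. For $a\in\mathcal A$, we have $\Psi_{ak}\ge\eta/2$ and $|\Psi_{al}-\Psi_{ak}|=\Psi_{kl}$. Also, $|D_{aj}-\Psi_{aj}|\le2|Q_{aj}|/\eta$ for $j=k,l$. Therefore
$$\Phi_{akl}\ge\Psi_{kl}-2(|Q_{ak}|+|Q_{al}|)/\eta.$$
Indeed, this follows from (7) if $D_{al}\ge\eta/4$. Otherwise $2|Q_{al}|/\eta\ge3\eta/4$, and the right side is negative.

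The number $S_{kl}$ is at least the average of $\Phi_{akl}$ over $\mathcal A$. Hence $S_{kl}\ge\Psi_{kl}-C(\bar Q_k+\bar Q_l)$. Finally, $\Psi_{kl}^2-S_{kl}^2\le2\Psi_{kl}(\Psi_{kl}-S_{kl})_+$, which gives the required bound. ∎

### C.2 Estimation of the anchored distance

**Lemma C.2.** Under (A1), $\|\hat S_{kl}-S_{kl}\|_{L^4}\le C(D_{kl}/\sqrt n+1/n)$.

*Proof.* Fix $a,k,l$. By rotation invariance, we may replace each $\hat{\mathbf X}_j$ by $\mathbf X_j+N_j$ from Lemma A.1. Let $W_0$ attain $D=D_{kl}$, and put
$$\epsilon_1=\|\hat\Sigma-\Sigma\|,\qquad\epsilon_2=\|L_{W_0}(\hat\Sigma-\Sigma)\|.$$

Let $\Sigma_n$ be the empirical second moment matrix of the $n$ copies of $\Xi$. Lemma A.1 gives $\|\hat\Sigma-\Sigma_n\|_{L^4}\le C/n$, and (F1) gives $\|\Sigma_n-\Sigma\|_{L^4}\le C/\sqrt n$. Each entry of $L_{W_0}(\Sigma_n-\Sigma)$ is an average of $n$ independent, bounded, centered variables with variance at most $D^2$. Its fourth moment is at most $C(D^4/n^2+D^2/n^3)$. Thus
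$$\|\epsilon_1\|_{L^4}\le C/\sqrt n,\qquad\|\epsilon_2\|_{L^4}\le C(D/\sqrt n+1/n).\tag{8}$$

Next we control the rotation. For every unit vector $u$, the vector $z=(0,0,u)$ belongs to $\mathcal V(\Sigma)$, and
$$(L_W-L_{W_0})\Sigma z=(W_0-W)\mathbb E[X_lX_l^\top]u.$$
By (A1), $\kappa\|W-W_0\|\le F(\Sigma,W)+F(\Sigma,W_0)\le F(\Sigma,W)+D$. Consequently,
$$\|L_W(\hat\Sigma-\Sigma)\|\le\epsilon_2+\epsilon_1\{F(\Sigma,W)+D\}/\kappa.$$

Each of $\mathcal V(\Sigma)$ and $\mathcal V(\hat\Sigma)$ is contained in $1+K^2\epsilon_1$ times the other. So, for every $W$,
$$\begin{aligned}|F(\hat\Sigma,W)-F(\Sigma,W)|&\le K^2\epsilon_1F(\Sigma,W)+K\|L_W(\hat\Sigma-\Sigma)\|\\&\le C_1\epsilon_1\{F(\Sigma,W)+D\}+K\epsilon_2.\end{aligned}$$
Minimizing over $W$ and using $\Phi_{akl}\le D$ gives
$$|\hat\Phi_{akl}-\Phi_{akl}|\le2C_1\epsilon_1D+K\epsilon_2.$$
When $C_1\epsilon_1>1$, the lower bound on $\hat\Phi_{akl}$ in this display follows simply from $\hat\Phi_{akl}\ge0$.

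The sum of a fixed number of largest coordinates is 1-Lipschitz in the $\ell_1$ norm. Hence $|\hat S_{kl}-S_{kl}|\le(C/m)\sum_a|\hat\Phi_{akl}-\Phi_{akl}|$. Minkowski's inequality and (8) complete the proof. ∎

### C.3 Localization

**The case $m\le n$.** Put $H=\hat D^{(2)}-D^{(2)}$. If $\bar H\le\kappa$, Lemmas A.2 and A.3 give
$$|\hat t-t^*|\le C\Big(b+\bar H+\sum_{j,k}|g_{j,k}|\bar H_k\Big).$$
This also holds if $\bar H>\kappa$, since the error is at most one. By Lemma A.1, $\|H_{kl}\|_{L^2}\le C/\sqrt n$. Taking expectations proves the bound.

**The case $m>n$.** Put $\beta=b+1/n$. Fix a capturing window $\mathcal I$ at depth at most $J$. Its length satisfies $h\ge(n/m)^{1/5}$, so Definition 3.1 applies for $m\ge m_0$, and $\mathcal I$ contains $M\asymp mh$ sampled times. We show that
$$\|\xi_{\mathcal I}\|_{L^2}\le C(n^{-1/2}+\beta/h).\tag{9}$$
Since $\xi_{\mathcal I}\le1$, we may assume $h\ge\beta$.

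By (A3) and Lemma A.2, $\psi_0$ is bounded by $C$ at the sampled times. Each of its linear pieces contains two such times at least $\kappa/2$ apart, so $\psi_0$ is $C$-Lipschitz. For $t_k,t_l\in\mathcal I$, it follows that
$$|\Psi_{kl}^2-(\psi_0(t_k)-\psi_0(t_l))^2|\le Chb,\qquad D_{kl}^2\le Ch^2+|Q_{kl}|.$$
Lemma C.2 and $S_{kl}\le D_{kl}$ give
$$\|\hat S_{kl}^2-S_{kl}^2\|_{L^2}\le C\big(D_{kl}^2/\sqrt n+D_{kl}/n+n^{-2}\big).$$
As $nh\ge1$, we also have $D_{kl}/n\le h/n+D_{kl}^2/(nh)\le Ch/n+|Q_{kl}|$.

Let $G$ be the $M\times M$ matrix with entries $G_{kl}=\hat S_{kl}^2-(\psi_0(t_k)-\psi_0(t_l))^2$. Combining the preceding bounds with Lemma C.1,
$$\|G_{kl}\|_{L^2}\le C\big(h^2/\sqrt n+h\beta+|Q_{kl}|+\bar Q_k+\bar Q_l\big).\tag{10}$$

Put $R=E-\psi\psi^\top$. Condition (A4) gives $\|R\|_F\le C$. Since $D_{kl}^2=E_{kk}+E_{ll}-2E_{kl}$,
$$Q_{kl}=R_{kk}+R_{ll}-2R_{kl},\qquad\bar Q_k\le|R_{kk}|+3\|R\|_F/\sqrt m.$$
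The root mean square of the last three terms in (10), over pairs in $\mathcal I$, is therefore at most $C/\sqrt M$. This is at most $Ch^2/\sqrt n$, because $h^5\ge n/m$. Hence
$$(\mathbb E\|G\|_F^2)^{1/2}\le CMh^2(n^{-1/2}+\beta/h).\tag{11}$$

Let $y^0$ be the centered restriction of $\psi_0$ to the times in $\mathcal I$. Lemma A.3 applies with $\Gamma=\Delta h$, and it gives $\|y^0\|\ge|\Delta|h/\|g_0\|\ge ch\sqrt M$. We have
$$-\tfrac12P\hat S_{\mathcal I}^{(2)}P=y^0(y^0)^\top-\tfrac12PGP.$$
By (F4), one of the vectors $\pm\|y^0\|y^{\mathcal I}$ is within $C\|G\|_F/\|y^0\|$ of $y^0$. Apply (5) to that vector, using scale invariance and $\|g_j\|\le C/\sqrt M$. This gives $\xi_{\mathcal I}\le C\|G\|_F/(Mh^2)$, so (11) proves (9).

Finally, Lemma A.4, Chebyshev's inequality and (9) yield
$$\begin{aligned}\mathbb E|\hat t-t^*|&\le C\sum_{j<J}2^{-j}\min\{1,\,n^{-1}+4^j\beta^2\}+C\big(2^{-J}n^{-1/2}+\beta\big)\\&\le C\big(\beta+2^{-J}n^{-1/2}\big).\end{aligned}$$
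For the last step, split the sum at $2^{-j}=\beta$. Since $2^{-J}\le2(n/m)^{1/5}$, the proof is complete. ∎

## Appendix D. Proof of Theorem 3.4(b)

The construction uses $d$ disconnected communities. The first lemma shows that the distance between two times is set by the community that moves most.

**Lemma D.1.** Let $e_0,\dots,e_{d-1}$ be the standard basis. Suppose a vertex has a uniformly random type $j$, and that given this type its trajectory is $Y_j(t)e_j$, with $Y_j(t)\in[1/2,3/4]$. Then
$$D_{kl}^2=d^{-1}\max_j\mathbb E(Y_j(t_k)-Y_j(t_l))^2.$$

*Proof.* Taking $W=I_d$ gives the upper bound. For the lower bound, put $a_j=\mathbb EY_j(t_k)^2$, $b_j=\mathbb EY_j(t_l)^2$ and $c_j=\mathbb E[Y_j(t_k)Y_j(t_l)]$. Then $c_j\ge0$ and $b_j-c_j\le3/16\le b_i$ for all $i,j$. For any $W\in\mathcal O_d$, with $u=W^\top e_j$,
$$\begin{aligned}d\,\mathbb E\{e_j^\top(X_k-WX_l)\}^2&=a_j-2u_jc_j+\sum_iu_i^2b_i\\&\ge a_j-2u_jc_j+u_j^2b_j+(1-u_j^2)(b_j-c_j)\\&=a_j+b_j-2c_j+c_j(1-u_j)^2.\end{aligned}$$
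Drop the last term and maximize over $j$. ∎

**Step 1: two processes.** Put
$$\gamma=\min\{(4n)^{-1/(2d-4)},(n/m)^{1/5}\},\quad\epsilon=\frac{\gamma}{8\sqrt n},\quad h_j=\max\{\gamma^j,4\epsilon\},\quad\nu_j=\frac{4\epsilon}{h_j}.$$
Then $h_0=1$, $h_1=\gamma$ and $h_{j-1}/h_j\le1/\gamma$. Since $\gamma^{d-2}\le1/(2\sqrt n)$, we also have $\nu_{d-1}=1$.

For $0\le j\le d-2$, let $\mathcal W_j=[\frac12-h_j,\frac12+h_j]$, and let $\Pi_j$ be projection onto this interval. Put $\mathcal W_{d-1}=\varnothing$. Define
$$f_0(t)=t+(t-\tfrac12-\epsilon)_+,\qquad f_1(t)=t+(t-\tfrac12)_+,\qquad\sigma^2(t)=4\epsilon\gamma\,\mathbf 1\{t\in\mathcal W_1\}.$$

Let $\zeta_j(t_k)$ be uniform random signs. They are independent over $k$, except that for $j\ge1$ all times in $\mathcal W_j$ share a single sign. Let $B_j$ be Bernoulli variables independent of the signs. In Lemma D.1, take $Y_j=\frac58+\frac1{32}G_j$, where
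$$\begin{aligned}G_0(t)&=f_0(t)-\tfrac12+\sigma(t)\zeta_0(t),\\G_j(t)&=\frac{\sqrt2\,B_j}{h_{j-1}}\big\{f_1(\Pi_{j-1}t)-\tfrac12\big\}+\sigma(t)\zeta_j(t),\qquad1\le j\le d-1.\end{aligned}$$
We have $|G_j|\le2\sqrt2+1\le4$, so $Y_j\in[1/2,3/4]$. The two processes differ only in the laws of the $B_j$:
$$\mathbb P_1(B_j=1)=h_{j-1}^2/2,\qquad\mathbb P_0(B_j=1)=(1-\nu_j)h_{j-1}^2/2.$$

**Step 2: their distances.** Fix distinct sampled times $s=t_k$ and $t=t_l$. Put $y_i=|f_i(s)-f_i(t)|$ and $V=\sigma^2(s)+\sigma^2(t)$. We claim that under $\mathbb P_i$,
$$D_{kl}^2=c_d(y_i^2+V),\qquad c_d=\frac1{1024d}.\tag{12}$$
Note that $|s-t|\le y_0\le y_1\le2|s-t|$ and $y_1-y_0\le\epsilon$.

Let $T_j=\mathbb E(G_j(s)-G_j(t))^2$. Under both laws, $T_0=y_0^2+V$. Under $\mathbb P_1$, every $T_j$ is at most $y_1^2+V$. Equality holds for the index $j\ge1$ such that $\mathcal W_{j-1}$ contains both times and $\mathcal W_j$ does not. This proves (12) for $i=1$.

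Under $\mathbb P_0$, we must show that $T_j\le T_0$ for $j\ge1$. We have $T_{d-1}=V$. For $1\le j\le d-2$, there are two cases.

- If both times lie in $\mathcal W_j$, the signs cancel and $y_1\le4\gamma$. Hence $T_j\le y_1^2\le y_0^2+8\epsilon\gamma=T_0$.
- Otherwise, $T_j\le(1-\nu_j)y_1^2+V$, which suffices when $y_0=y_1$. If $y_0\ne y_1$, the interval between $s$ and $t$ meets $(\frac12,\frac12+\epsilon)$. Then $y_1\ge h_j-\epsilon\ge h_j/2$, so $y_0^2\ge y_1^2-2\epsilon y_1\ge(1-\nu_j)y_1^2$.

This proves (12) for $i=0$.

**Step 3: membership in the class.** Condition (A1) holds with constant $1/(4d)$. Fix $i$, let $f$ be the centered vector of values $f_i(t_k)$, and put $\Lambda=\operatorname{diag}(\sigma^2(t_k))$. By (12),
$$E=c_d(ff^\top+P\Lambda P).$$
Here $\|f\|^2\ge m/12$, $\|f\|_\infty\le3/2$ and $\|\Lambda\|\le1/(2\sqrt n)$. Also,
$$\|\Lambda\|_F^2\le(2\gamma m+1)\frac{\gamma^4}{4n}\le1.$$
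The Weyl and Hoffman–Wielandt inequalities give $\lambda_1\ge c_dm/12$, $\lambda_2\le c_d$ and $\sum_{j\ge2}\lambda_j^2\le1$. Thus (A2) and (A4) hold for $m\ge24$ and small $\kappa$.

The eigenvector equation reads
$$\psi=\Delta f+c_dP\Lambda\psi/\lambda_1,\qquad\Delta:=c_df^\top v/\sqrt{\lambda_1}.$$
Since $\lambda_1-c_d\le c_d(f^\top v)^2\le\lambda_1$, we have $c_d(1-12/m)\le\Delta^2\le c_d$. As $E\succeq0$, we also have $\psi_k^2\le E_{kk}\le3c_d\le32^{-2}$. Consequently,
$$\|\psi-\Delta f\|_\infty\le\frac{12\|\psi\|_\infty}{m\sqrt n}\le\frac1{m\sqrt n}\le\frac b2.$$
For small $\kappa$, both processes therefore belong to $\mathcal C(b/2)$, with changepoints $\frac12+\epsilon$ and $\frac12$.

**Step 4: testing.** Bound the Kullback–Leibler divergence of each pair of Bernoulli laws by their $\chi^2$ divergence. The divergence of $\mathbb P_0$ from $\mathbb P_1$ for one trajectory is then at most
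$$\max_{j\ge1}h_{j-1}^2\nu_j^2\le(4\epsilon/\gamma)^2=\frac1{4n}.$$
By independence and data processing, the divergence between the two laws of the networks is at most $1/4$. By (F5), the minimax risk is at least $\epsilon/8$.

Finally, keep the process $\mathbb P_1$ and move the knot of its function $\psi_0$ from $\frac12$ to $\frac12+\frac b4$. Since $|\Delta|\le1$, the new pair lies in $\mathcal C(b)$. The law of the data is unchanged, so the minimax risk is also at least $b/32$. These two bounds prove the theorem. ∎

*Remark.* Both processes also meet the other realizability requirements of [1]. Their distance matrices are exactly Euclidean because $E\succeq0$. Since $\sigma^2\le m^{-2/5}$, (12) shows that their distances approach those of $\psi_0$ uniformly as $m\to\infty$.

## Appendix E. Proofs of Theorem 3.5 and Corollary 2

Write $X_k^i$ and $U_{is}$ for the positions and steps of vertex $i$, and put
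$$\mu_k=\mathbb EX_k=x_0+\delta\{pk+\Delta(k-\tau)_+\}.$$

### E.1 The upper bound

In this subsection, a bar denotes averaging over the indices $k-w,\dots,k+w$.

We have $2^{-J}\asymp m^{-1}+n^{-1/2}$. Fix a capturing window $\mathcal I=[\alpha,\alpha+h]$ at depth at most $J$. The definition of $J$, together with $m\ge m_0$ when $J=0$, gives $(w+1)/m\le\kappa h/8$. By Lemma A.3, every time whose edge density enters $g_j^\top Z$ lies in
$$(\alpha+\kappa h/8,\ \alpha+h-\kappa h/8).$$
Since $\alpha+h\ge t^*\ge\kappa$, these times exceed $\kappa^2/8$. Hence $\mu_k\ge c$ at all of them.

Put $M_k=n^{-1}\sum_i(X_k^i-\mu_k)$, and let $\varepsilon_k$ be $Y_k$ minus its conditional mean given the trajectories. Then
$$Y_k=\mu_k^2+2\mu_kM_k+V_k+\varepsilon_k,\qquad V_k=\frac n{n-1}M_k^2-\frac{\sum_i(X_k^i-\mu_k)^2}{n(n-1)}.$$
By (F1), for any deterministic vector $z$,
$$\|M_k\|_{L^{16}}\le\frac C{\sqrt{mn}},\qquad\|V_k\|_{L^8}\le\frac C{mn},\qquad\Big\|\sum_kz_k\varepsilon_k\Big\|_{L^8}\le\frac{C\|z\|}n.$$
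For $|l-k|\le w$, we have $|\mu_l-\bar\mu_k|\le2w/m\le2/(n\sqrt m)$. It follows that
$$\|\bar Y_k-\bar\mu_k^2-2\bar\mu_k\bar M_k-\bar\varepsilon_k\|_{L^8}\le C/(mn).$$
Also $\|\bar\varepsilon_k\|_{L^8}^2\le C/(n\sqrt m)$, because $2w+1\ge\sqrt m/n$.

For $y\ge0$ and $\mu>0$,
$$\Big|\sqrt y-\mu-\frac{y-\mu^2}{2\mu}\Big|\le\frac{(y-\mu^2)^2}{2\mu^3}.$$
Applying this to $Z_k=\bar Y_k^{1/2}$ gives
$$Z_k=\bar\mu_k+\bar M_k+\frac{\bar\varepsilon_k}{2\bar\mu_k}+R_k,\qquad\|R_k\|_{L^4}\le\frac C{n\sqrt m}.$$

Let $g$ be $g_0$ or $g_1$. In $g^\top\bar M$, the coefficient of $U_{is}-p_s$ is at most $C/(mn)$ in absolute value. It vanishes unless $t_s\in\mathcal I$, because $\sum_kg_k=0$. Thus $\|g^\top\bar M\|_{L^4}\le C\sqrt{h/(mn)}$.

Averaging is an $\ell_2$ contraction and $\|g\|\le C/\sqrt{mh}$, so the edge noise contributes at most $C/(n\sqrt{mh})$ in $L^4$. The remainder contributes at most $C/(n\sqrt m)$. Since $h\ge c/\sqrt n$, we conclude that
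$$\|g^\top(Z-\bar\mu)\|_{L^4}\le C\sqrt{h/(mn)}.$$

Lemma A.3 applies to $y^0=\bar\mu$, with $\Gamma=m\delta\Delta h$ and $\pi$ uniform on $\{\theta+s/(mh):s\in\mathbb Z,\ |s|\le w\}$. Writing $u=1/(mn\Delta^2)$, we obtain
$$\|\xi_j\|_{L^4}\le C\sqrt{2^ju},\qquad j\le J.$$

Rounding turns an error $e$ into an error of at most $2e$, and into zero if $e<1/(2m)$. The rounded error is thus at most $\min\{2e,4me^2\}$. Lemma A.4 and Markov's inequality give
$$\mathbb E|\hat t_{\rm RW}-t^*|\le C\sum_{j<J}2^{-j}\min\{1,4^ju^2\}+C\min\big\{\sqrt{2^{-J}u},\ m2^{-J}u\big\}.$$
The sum is at most $Cu$. If $m\le\sqrt n$, then $m2^{-J}\le C$, and the last term is at most $Cu$. Otherwise $2^{-J}\le C/\sqrt n$, and it is at most $C\sqrt u\,n^{-1/4}$. The error never exceeds one, so the risk is at most $Cr$. ∎

### E.2 The lower bound

The main step bounds how much the networks reveal about a single jump probability.

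**Lemma E.1.** Allow arbitrary jump probabilities $p_1,\dots,p_m\in[\kappa,1-\kappa]$ in Model 1. For $k\ge\kappa m$ and any function $\phi$ of the networks with $|\phi|\le1$,
$$\Big|\frac{\partial}{\partial p_k}\mathbb E\phi\Big|\le C\frac{n^{3/4}}{\sqrt m}.$$

*Proof.* The derivative equals $\mathbb E[\phi\sum_iT_i]$, where
$$T_i=\frac{U_{ik}}{p_k}-\frac{1-U_{ik}}{1-p_k}.$$
Its absolute value is at most $C\sqrt n$, which suffices when $m\le\sqrt n$. Assume from now on that $m>\sqrt n$.

Put $L=\lceil\kappa m/(4\sqrt n)\rceil\asymp m/\sqrt n$ and $k_0=\lfloor\kappa m/4\rfloor$, so that $k_0<k-L$. Let $\mathcal G_i$ be the event that the first $k_0$ steps of vertex $i$ include at least $\kappa k_0/2$ ones and at least $\kappa k_0/2$ zeros. Chebyshev's inequality gives $\mathbb P(\mathcal G_i^c)\le C/m$. On $\mathcal G_i$, whatever the later steps are, $c\le X_l^i\le1-c$ for every $l\ge k_0$.

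For $k-L\le s<k$, define
$$T_{is}=\frac{U_{ik}(1-U_{is})}{p_k(1-p_s)}-\frac{(1-U_{ik})U_{is}}{(1-p_k)p_s},\qquad T_i'=\frac{\mathbf 1_{\mathcal G_i}}L\sum_sT_{is}.$$
Given $U_{ik}$ and the first $k_0$ steps, the $T_{is}$ are independent and bounded, with mean $T_i$. Hence the variables $T_i-T_i'$ are centered, with variance at most $C/L+C/m\le C/L$. They are independent over $i$, so
$$\Big|\mathbb E\Big[\phi\sum_i(T_i-T_i')\Big]\Big|\le C\sqrt{n/L}.\tag{13}$$

Now fix $s$, and put
$$a_i=\mathbf 1_{\mathcal G_i}\frac{(1-U_{ik})U_{is}}{(1-p_k)p_s}.$$
When $a_i\ne0$, swapping $U_{is}$ and $U_{ik}$ lowers $X_l^i$ by $\delta$ for $s\le l<k$ and changes no other position. Let $R_i$ be the likelihood ratio of the networks given the swapped steps, relative to the original steps $U$. It is well defined: an affected edge probability is either zero in both cases or lies in $(0,1)$ in both. Set $R_i=1$ when $a_i=0$.

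Both $\mathbb E[\phi a_iR_i]$ and the contribution of the first term of $T_{is}$ to $\mathbb E[\phi\mathbf 1_{\mathcal G_i}T_{is}]$ equal $\mathbb E[\phi\mathbf 1_{\mathcal G_i}\mid U_{ik}=1,U_{is}=0]$. Therefore
$$\mathbb E[\phi\mathbf 1_{\mathcal G_i}T_{is}]=\mathbb E[\phi\,a_i(R_i-1)].\tag{14}$$

Let $e$ range over vertex pairs at all times. Write $\pi_e$ for the original edge probability and $\pi_e^{(i)}$ for the probability after the swap at vertex $i$. When $a_ia_j\ne0$, conditional independence gives
$$\mathbb E[(R_i-1)(R_j-1)\mid U]=\prod_{e:\,0<\pi_e<1}\Big(1+\frac{(\pi_e^{(i)}-\pi_e)(\pi_e^{(j)}-\pi_e)}{\pi_e(1-\pi_e)}\Big)-1.$$

For $i=j$, at most $nL$ factors differ from one. The factor for edge $\{i,i'\}$ at time $l$ exceeds one by
$$\frac{\delta^2X_l^{i'}}{X_l^i(1-X_l^iX_l^{i'})}\le\frac C{m^2}.$$
For $i\ne j$, only the edge $\{i,j\}$ contributes, at no more than $L$ times. Each such factor exceeds one by $\delta^2/(1-X_l^iX_l^j)\le C/m^2$.

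Since $nL/m^2\le C$, the conditional variances are at most $CnL/m^2$, and the conditional covariances are at most $CL/m^2$. As the $a_i$ are bounded,
$$\Big\|\sum_ia_i(R_i-1)\Big\|_{L^2}\le Cn\sqrt L/m.$$
Sum (14) over $i$, average over $s$, and add (13). The derivative is at most $C(\sqrt{n/L}+n\sqrt L/m)\le Cn^{3/4}/\sqrt m$ in absolute value. ∎

Let $\mathbb P_\tau$ be the law of the networks with changepoint $\tau$. Passing from $\tau$ to $\tau+\ell$, with both admissible, changes $\ell$ jump probabilities by $|\Delta|$. Integrating Lemma E.1 one coordinate at a time gives
$$\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau+\ell})\le C\ell|\Delta|n^{3/4}/\sqrt m.$$
The laws of the latent steps have divergence at most $Cn\ell\Delta^2$. By data processing and Pinsker's inequality, the same distance is also at most $C|\Delta|\sqrt{n\ell}$. One of the two summands in the definition of $r$ is at least $r/2$. Hence, for $\ell\le mr$,
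$$\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau+\ell})\le C\sqrt{\ell/(mr)}.\tag{15}$$

Take $\tau=\lceil\kappa m\rceil$ and $\ell=\lfloor c_1mr\rfloor$, with $c_1\le1/2$ small enough that (15) is at most $1/2$. If $mr\ge1/c_1$, then (F5) gives a risk of at least $\ell/(8m)\ge cr$. This completes the proof of Theorem 3.5. ∎

### E.3 Proof of Corollary 2

We have $r=\min\{1,u+\sqrt u\,n^{-1/4}\}$ with $u=1/(mn\Delta^2)$, so $r\to0$ exactly when $u\to0$. Along any subsequence on which $r$ is bounded away from zero, $mr\to\infty$ and the lower bound applies. This proves the consistency statement.

Now fix $p\ne q$. If $m/n^{3/2}\to0$, then $mr\to0$, and Markov's inequality gives $\mathbb P(\hat t_{\rm RW}\ne t^*)\le Cmr\to0$. If $m/n^{3/2}\to\infty$, then $mr\to\infty$. For each fixed $\ell$, (15) shows that the laws at $\ell$ consecutive changepoints are within $o(1)$ of one another in total variation. Any estimator's probabilities of exact recovery under these laws therefore sum to at most $1+o(1)$. Since $\ell$ is arbitrary, the worst-case probability tends to zero. ∎
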